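\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wid}[1]{\left\lvert #1\right\rvert_{\X}}
\newcommand{\xs}{x_\ast}
\newcommand{\mupsi}{\mu_\psi}

\title{Interpolation without a Mirror Map: Near-Optimal Rates for\\ Smooth Convex Losses on Every Compact Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how fast stochastic problems can be solved at or near interpolation, for every compact convex constraint set and every norm. The sampled losses are assumed convex and $L$-smooth on $\R^d$. Let $R_n$ be the Rademacher complexity of the set against the dual unit ball, and let $D$ be its diameter. With $n$ samples and optimal objective difference $\sigma^2$, the minimax function gap is $LR_n^2+\sqrt{L\sigma^2}R_n$. With constrained optimal objective difference $\sigma_\X^2$, the minimax Bregman gap $B_f(\xs;x)$ is $LR_n^2+\min\{\sigma_\X^2,LD^2\}$. One Frank--Wolfe method attains both rates. It uses linear minimization over the set and at most two gradients per sample, has no parameters, and is not told the norm. The lower bounds hold even for rules that see the sampled losses in full. We also give a geometry where the optimal rate under interpolation is $\tilde O(1/n)$, yet $n$ steps of mirror descent with the standard constant or Polyak stepsize leave constant error, for every strongly convex mirror map that keeps the iterates in the relative interior.
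\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in\X} f(x)=\E_\xi[f_\xi(x)],
\end{equation}
where $\X\subset\R^d$ is compact and convex with at least two points, and independent copies of $\xi$ can be drawn. We fix any minimizer $\xs$. The problem \emph{interpolates} when $\xs$ minimizes almost every $f_\xi$.

D'Orazio, Loizou, Laradji and Mitliagkas (2021) showed that stochastic mirror descent (SMD) is fast on such problems. If the losses are convex and $L$-smooth in a norm, and the mirror map $\psi$ is $1$-strongly convex in that norm, then $n$ steps give error $O(LB_\psi(\xs;x_1)/n)$. Without interpolation there is an additional neighborhood, measured by
\[
\sigma^2=f(\xs)-\E\Big[\inf_{\R^d}f_\xi\Big]
\qquad\text{or}\qquad
\sigma_\X^2=f(\xs)-\E\Big[\min_{\X}f_\xi\Big].
\]
Their mirror stochastic Polyak stepsize (mSPS) removes the need to know $L$.

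The user must still choose the norm and the mirror map, and this choice can change the rate by a power of the dimension. It is also not evident that the best choice gives the best possible rate. We therefore ask what the optimal rate is in a given geometry, and whether one method can reach it without being told the geometry. We answer both questions up to powers of $\log n$.

\subsection{Main Contributions}
All results concern compact $\X$ and sampled losses that are convex and smooth on $\R^d$ (Assumption~\ref{ass}).
\begin{itemize}
\item \textbf{One method for every geometry.} A Frank--Wolfe method with a fixed schedule and at most two gradients per sample has function gap $O(LR_n^2\log^3n+\sqrt{L\sigma^2}R_n)$ after $n$ gradients (Theorem~\ref{thm:upper}). The bound holds for all norms at once. Up to $\log^3n$, it matches the SMD guarantee for every strongly convex mirror map, when the latter is taken in the worst case over $\xs\in\X$.

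\item \textbf{Constrained interpolation.} The same output has Bregman gap $O(LR_n^2\log^3n+\sigma_\X^2)$, with gradients that need only be integrable. Moreover, $\sigma_\X^2$ can be replaced by a batch version that tends to zero on every fixed problem.

\item \textbf{Matching lower bounds.} For every set, norm, sample size and noise level, these rates are optimal up to logarithmic factors, once $\sigma_\X^2$ is capped at $LD^2$ (Theorem~\ref{thm:lower}).

\item \textbf{A limit of mirror maps.} In dimension $O(n^3)$, mirror descent with mSPS or the standard constant stepsize can have constant error after $n$ steps, while our method has error $O(\log^3n/n)$. This holds for every strongly convex mirror map whose iterates stay in the relative interior (Theorem~\ref{thm:sep}).
\end{itemize}

\section{Related Work}

\paragraph{Interpolation and the Polyak stepsize.}
Loizou et al.\ (2021) introduced $\sigma^2$ and the stochastic Polyak stepsize. D'Orazio et al.\ (2021) extended the stepsize to mirror descent and introduced $\sigma_\X^2$. Kunstner et al.\ (2026) study a Polyak stepsize for mirror descent that adapts to relative smoothness. Each of these methods takes the geometry as an input.

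\paragraph{Optimality of mirror descent.}
Against adversarial losses, a suitable mirror map is always nearly optimal, and the rate is governed by martingale type (Srebro et al., 2011). For independent samples, Sridharan (2012) gives lower bounds through Rademacher type and notes that they need not match the SMD upper bounds. They do match in many familiar geometries; see also Cheng et al.\ (2019). For smooth convex sampled losses, we close this gap on the Rademacher side. The two notions of type differ by James (1978). Our example is based on the threshold class, which separates statistical from online learning (Littlestone, 1988).

\paragraph{Optimistic rates.}
The closest earlier rate is that of Srebro et al.\ (2010). They prove a bound of the same shape as ours for empirical risk minimization, when the loss is a smooth function of one scalar prediction. For general convex losses, empirical risk minimization can fail (Feldman, 2016), and their bound for that case uses a mirror map and a tuned stepsize.

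\paragraph{Stochastic Frank--Wolfe.}
The method of Frank and Wolfe (1956) does not depend on a norm (Jaggi, 2013). Recursive gradient estimates (Nguyen et al., 2017; Fang et al., 2018) give it sample complexity $O(\varepsilon^{-2})$ (Yurtsever et al., 2019). Under interpolation in Euclidean space, Xiao et al.\ (2022) obtain $O(\varepsilon^{-2})$, and $O(\varepsilon^{-3/2})$ with gradient sliding. The binary tree of gradient differences that we use is due to Asi et al.\ (2021), who obtain rates of order $n^{-1/2}$ in private optimization. Our outer loop follows Frostig et al.\ (2015). The fast rate comes from a different analysis, whose main steps are Lemmas~\ref{lem:var} and~\ref{lem:tilt}.

\section{Background}

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\ast$, and let $D$ be the diameter of $\X$ in this norm. For a differentiable $h$, write $B_h(x;y)=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$. We call $f(x)-f(\xs)$ the \emph{function gap} and $B_f(\xs;x)$ the \emph{Bregman gap}. The symbols $C$ and $c_0$ denote positive universal constants that may change from line to line. All selections of minimizers are taken measurable. Proofs are in the appendix.

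\begin{assumption}\label{ass}
Almost surely, $f_\xi$ is differentiable and $0\le B_{f_\xi}(x;y)\le\frac L2\|x-y\|^2$ for all $x,y\in\R^d$. For each $x$, both $f_\xi(x)$ and $\nabla f_\xi(x)$ are integrable, and $\E\nabla f_\xi(x)=\nabla f(x)$.
\end{assumption}

Define the pseudometric $\rho(x,y)=(\E_\xi\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_\ast^2)^{1/2}$. A convex $L$-smooth function $h$ on $\R^d$ satisfies $\|\nabla h(x)-\nabla h(y)\|_\ast^2\le2LB_h(x;y)$ (Nesterov, 2018, Theorem 2.1.5). Hence
\begin{equation}\label{coco}
\rho(x,y)^2\le 2L\min\{B_f(x;y),B_f(y;x)\}.
\end{equation}

\subsection{Rademacher complexity and mirror descent}

\begin{definition}
The width of $\X$ along $g$ is the seminorm $\wid g=\max_{x,y\in\X}\ip g{x-y}$. With independent uniform signs $\epsilon_i$, put
\[
R_n=\sup_{\|g_1\|_\ast,\dots,\|g_n\|_\ast\le1}\E\wid{\frac1n\sum_{i=1}^n\epsilon_ig_i},
\qquad \tau=4\sqrt n\,R_n .
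\]
\end{definition}

Throughout, $n$ is the budget and $\tau$ refers to this $n$. The following lemma is a form of the classical reduction of type~$2$ inequalities to vectors of equal norm.

\begin{lemma}\label{lem:type}
Let $m\le n$. For any vectors $g_i$ and any i.i.d.\ random vectors $Z_i$ with finite second moment,
\[
\E\wid{\sum_{i=1}^m\epsilon_ig_i}\le\tau\Big(\sum_{i=1}^m\|g_i\|_\ast^2\Big)^{1/2},
\qquad
\E\wid{\sum_{i=1}^m(Z_i-\E Z_i)}\le2\tau\sqrt{m\,\E\|Z_1\|_\ast^2}.
\]
In particular, $D\le\tau$.
\end{lemma}

SMD starts at $x_1\in\X$ and performs the update
\begin{equation}\label{smd}
x_{t+1}=\arg\min_{x\in\X}\ \eta_t\ip{\nabla f_{\xi_t}(x_t)}x+B_\psi(x;x_t).
\end{equation}
By a mirror map we mean a $\psi$ that is $\mupsi$-strongly convex on $\X$ in $\|\cdot\|$, for which \eqref{smd} is well defined for every gradient and stepsize. The standard constant stepsize is $\eta\le\mupsi/L$, and mSPS with parameter $c$ is
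\[
\eta_t=\frac{\mupsi\,(f_{\xi_t}(x_t)-\inf_{\R^d} f_{\xi_t})}{c\,\|\nabla f_{\xi_t}(x_t)\|_\ast^2}.
\]
Every mirror map gives an upper bound on $R_n$, as observed by Kakade et al.\ (2008).

\begin{lemma}\label{lem:mirror}
If $\psi$ is a mirror map and $\Omega_\psi=\sup_{x\in\X}B_\psi(x;x_1)/\mupsi$, then $R_n^2\le8\Omega_\psi/n$.
\end{lemma}

\subsection{Interpolation and noise at the optimum}
Interpolation is the case $\sigma^2=0$, and constrained interpolation is the case $\sigma_\X^2=0$. The latter allows arbitrarily large gradients at $\xs$. We use two finer measures of noise.

\begin{definition}
With $\zeta_i=\nabla f_{\xi_i}(\xs)-\nabla f(\xs)$, put
\begin{gather*}
\sigma^2_{\X,q}=f(\xs)-\E\min_{x\in\X}\frac1q\sum_{i=1}^qf_{\xi_i}(x),
\qquad
\bar\sigma_n^2=\max_{1\le q\le n}\frac qn\,\sigma^2_{\X,q},\\
\omega_n=\max_{1\le q\le n}\frac qn\,\E\max_{x\in\X}\Big\{\frac2q\sum_{i=1}^q\ip{\zeta_i}{\xs-x}-\big(f(x)-f(\xs)\big)\Big\}.
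\end{gather*}
\end{definition}

Thus $\sigma^2_{\X,q}$ is the value of $\sigma_\X^2$ for batches of size $q$. It is also the classical bias of the sample average approximation (Mak et al., 1999). The quantity $\omega_n$ is an offset complexity in the spirit of Liang et al.\ (2015).

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass}, $\bar\sigma_n^2\le\sigma_\X^2$ and $\omega_n\le16\sqrt{2L\sigma^2}\,R_n$. Both $\bar\sigma_n^2$ and $\omega_n$ tend to zero as $n\to\infty$, even if $\sigma^2=\infty$.
\end{lemma}

\section{Stepsizes and batch sizes without a mirror map}\label{sec:method}

\subsection{Dyadic Frank--Wolfe}
For $t\ge1$, let $b_t$ be the largest power of two that divides $t$. The routine $\mathrm{DFW}(w,v,k)$ receives a point $w\in\X$, a vector $v$ and an integer $k\ge0$. It sets $x_0=w$ and $v_0=v$. For $t=0,\dots,2^{k+1}-1$ it performs
\begin{equation}\label{dfw}
\boxed{\begin{aligned}
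v_t&=v_{t-b_t}+\frac1{b_t}\sum_{i=1}^{b_t}\big(\nabla f_{\xi_{t,i}}(x_t)-\nabla f_{\xi_{t,i}}(x_{t-b_t})\big)\quad(\text{if }t\ge1),\\
y_t&\in\arg\min_{y\in\X}\ip{v_t}y,\qquad
x_{t+1}=x_t+\alpha_t(y_t-x_t),\qquad \alpha_t=\frac3{t+3},
\end{aligned}}
\end{equation}
with fresh samples $\xi_{t,i}$. It returns $x_t$ for a uniformly random $t\in\{2^k,\dots,2^{k+1}-1\}$. The number of samples used is $n_k=(k+1)2^k$.

The vectors $v_t$ estimate the gradients of the tilted objective
\[
F(x)=f(x)+\ip{v-\nabla f(w)}x .
\]
Note that $B_F=B_f$. Let $x_F$ minimize $F$ over $\X$, and put
\[
\Delta(x)=F(x)-F(x_F),\qquad
G(x)=\max_{y\in\X}\ip{\nabla F(x)}{x-y},\qquad
r_t=\alpha_t\wid{v_t-\nabla F(x_t)}+\tfrac12\alpha_t^2LD^2 .
\]
The next lemma holds on every sample path. At each time scale, it bounds the quadratic variation of the sampled gradients by the objective decrease that is still available, plus the errors $r_t$.

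\begin{lemma}\label{lem:var}
Suppose Assumption~\ref{ass} holds. Let $b<T\le2^k$ be powers of two, and let $W=\Delta(x_T)+\sum_{t=T}^{2T-1}r_t$. Then
\[
\sum_{T<s<2T:\ b_s=b}\rho(x_s,x_{s-b})^2\le28LW .
\]
\end{lemma}

Lipschitz continuity of the gradients alone gives a bound of order $bL^2D^2/T$, which grows with $b$. Lemma~\ref{lem:var} is uniform in $b$. Since the errors $r_t$ are in turn controlled by the left side, we obtain a self-bounding inequality and the following guarantee.

\begin{proposition}\label{prop:inner}
Under Assumption~\ref{ass}, if $2^k\le n$, then the output $x$ of $\mathrm{DFW}(w,v,k)$ satisfies
\[
\E\,G(x)\le C\Big(\frac{(k+1)^2L\tau^2}{2^k}+\frac{\tau\,\rho(x_F,w)}{2^{k/2}}\Big).
\]
\end{proposition}

\subsection{Restarts}
The full method starts at any $w_0\in\X$. In round $k=0,1,\dots$ it draws $2n_k$ fresh samples and sets
\begin{equation}\label{outer}
\boxed{w_{k+1}=\mathrm{DFW}\Big(w_k,\ \frac1{2n_k}\sum_{i=1}^{2n_k}\nabla f_{\xi_i}(w_k),\ k\Big).}
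\end{equation}
Round $k$ evaluates $4n_k$ gradients. We write $\hat x_n$ for the output of the last round completed within $n$ gradient evaluations. It uses at most $n$ samples and at most $n$ linear minimizations.

\section{Convergence in every geometry}\label{sec:upper}

To handle constrained interpolation we need to know how far the noise at $\xs$ can tilt the objective. The following lemma bounds this without a second moment.

\begin{lemma}\label{lem:tilt}
Under Assumption~\ref{ass}, let $2q\le n$ and $\bar\zeta=\frac1{2q}\sum_{i=1}^{2q}\zeta_i$. Then
\[
\E\max_{x\in\X}\big\{\ip{\bar\zeta}{\xs-x}-(f(x)-f(\xs))\big\}\le2\sigma^2_{\X,q}+\frac{12L\tau^2}q .
\]
\end{lemma}

The proof averages the maximizer over half of the batch. That such averaging produces stability is the idea behind the work of Soloff et al.\ (2024). Here it is used only in the analysis.

\begin{theorem}\label{thm:upper}
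Under Assumption~\ref{ass}, for every $n\ge4$,
\begin{align*}
\E\big[f(\hat x_n)-f(\xs)\big]&\le C\big(LR_n^2\log^3n+\omega_n\big),\\
\E\big[B_f(\xs;\hat x_n)\big]&\le C\big(LR_n^2\log^3n+\bar\sigma_n^2\big).
\end{align*}
In particular, these bounds hold with $\sqrt{L\sigma^2}R_n$ in place of $\omega_n$ and $\sigma_\X^2$ in place of $\bar\sigma_n^2$.
\end{theorem}

The norm does not appear in \eqref{dfw} or \eqref{outer}. Lemma~\ref{lem:mirror} therefore gives the following.

\begin{corollary}\label{cor}
For every norm and $L$ satisfying Assumption~\ref{ass}, every mirror map $\psi$ for that norm, and every $n\ge4$,
\[
\E\big[f(\hat x_n)-f(\xs)\big]\le C\Big(\frac{L\Omega_\psi\log^3n}n+\sqrt{\frac{L\Omega_\psi\sigma^2}n}\Big),
\qquad
\E\big[B_f(\xs;\hat x_n)\big]\le C\Big(\frac{L\Omega_\psi\log^3n}n+\bar\sigma_n^2\Big).
\]
\end{corollary}

\subsection{Comparison with related works}
Under Assumption~\ref{ass}, Theorems~3 and~7 of D'Orazio et al.\ (2021) bound the Bregman gap and the function gap of SMD. Their leading terms are of order $LB_\psi(\xs;x_1)/(\mupsi n)$, and their neighborhoods are $\sigma_\X^2$ and at least $2\sigma^2$, respectively. Corollary~\ref{cor} recovers the worst case of the leading terms, up to $\log^3n$, for all mirror maps at once. Both neighborhoods now vanish as $n$ grows.

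Their results also cover settings that ours do not: unbounded sets, relative smoothness, nonconvex samples, and linear rates under strong convexity. In addition, $B_\psi(\xs;x_1)/\mupsi$ may be much smaller than $\Omega_\psi$.

In Euclidean space under interpolation, our method needs $\tilde O(LD^2/\varepsilon)$ gradients and linear minimizations. The gradient bound of Xiao et al.\ (2022) is $O(\varepsilon^{-3/2})$. They need only one gradient per sample and a growth condition on the variance.

\section{Lower bounds}\label{sec:lower}

\subsection{All methods}
A \emph{rule} is a possibly randomized map from $n$ sampled functions to a point $\hat x\in\X$. It may depend on $\X$, the norm, $L$ and the noise level.

\begin{theorem}\label{thm:lower}
Fix $\X$, a norm, $L>0$, $s\ge0$, $n\ge1$ and a rule.
\begin{enumerate}
\item[(a)] Some problem satisfying Assumption~\ref{ass} with $\sigma^2\le s$ has
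\[
\E\big[f(\hat x)-f(\xs)\big]\ge c_0\,\frac{LR_n^2+\sqrt{Ls}\,R_n}{\log^2(2n)} .
\]
\item[(b)] Some problem satisfying Assumption~\ref{ass} with $\sigma_\X^2\le s$ has
\[
\E\big[B_f(\xs;\hat x)\big]\ge c_0\Big(\frac{LR_n^2}{\log^2(2n)}+\min\{s,LD^2\}\Big).
\]
\item[(c)] Over problems satisfying Assumption~\ref{ass} with $\sigma_\X^2=0$, the expected function gap is unbounded.
\end{enumerate}
\end{theorem}

The Bregman gap never exceeds $LD^2/2$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} determine both minimax rates up to logarithmic factors. Parts (b) and (c) also explain two features of Theorem~3 of D'Orazio et al.\ (2021). Its neighborhood cannot be removed uniformly over problems, and its Bregman gap cannot be replaced by the function gap.

\subsection{Mirror descent}
Lemma~\ref{lem:mirror} can be far from tight for every $\psi$, and the loss is visible in the iterates themselves.

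\begin{theorem}\label{thm:sep}
For each $n\ge4$ there are a polytope $\X$ and a norm, in dimension at most $Cn^3$, with $R_n\le9/\sqrt n$ and the following property. Let $\psi$ be a mirror map for which the starting point and all iterates lie in the relative interior of $\X$. Run \eqref{smd} with a constant stepsize $\eta\le\mupsi$, or with mSPS, capped or not, with $c\ge1/2$. Then there is a deterministic, convex, $1$-smooth loss $f\ge0$ with $\min_\X f=0$ such that
\[
f(x)>1/50\qquad\text{for every }x\in\operatorname{conv}\{x_1,\dots,x_{n+1}\}.
\]
\end{theorem}

The interior condition holds for Legendre mirror maps on $\X$. In the same geometry, Theorem~\ref{thm:upper} gives error at most $C\log^3n/n$ on every interpolating problem with $L=1$.

\section{Conclusions and future work}
For smooth convex sampled losses on a compact set, the optimal rate under interpolation is the squared Rademacher complexity of the geometry, up to logarithms. A single method with a fixed schedule attains it and adapts to both optimal objective differences.

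A factor of $\log^5n$ separates our bounds under interpolation. We have not optimized the constants or run experiments. We also do not know whether the same rates are attainable with one gradient per sample, which is the oracle used by SMD. In particular, Theorem~\ref{thm:sep} does not exclude mirror descent with other stepsizes or other mirror maps.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item H. Asi, V. Feldman, T. Koren and K. Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. \emph{ICML}.
\item C. Cheng, D. Levy and J. Duchi (2019). Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
\item R. D'Orazio, N. Loizou, I. Laradji and I. Mitliagkas (2021). Stochastic mirror descent: convergence analysis and adaptive variants via the mirror stochastic Polyak stepsize. arXiv:2110.15412.
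\item C. Fang, C. J. Li, Z. Lin and T. Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}.
\item V. Feldman (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}.
\item M. Frank and P. Wolfe (1956). An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3.
\item R. Frostig, R. Ge, S. Kakade and A. Sidford (2015). Competing with the empirical risk minimizer in a single pass. \emph{COLT}.
\item M. Jaggi (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}.
\item R. C. James (1978). Nonreflexive spaces of type 2. \emph{Israel J. Math.} 30.
\item W. Johnson and J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26.
\item S. Kakade, K. Sridharan and A. Tewari (2008). On the complexity of linear prediction. \emph{NeurIPS}.
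\item F. Kunstner, R. D'Orazio, V. Portella and A. Taylor (2026). Mirror Polyak and a primal-dual lifting. arXiv:2608.17252.
\item M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item T. Liang, A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.
\item N. Littlestone (1988). Learning quickly when irrelevant attributes abound. \emph{Machine Learning} 2.
\item N. Loizou, S. Vaswani, I. Laradji and S. Lacoste-Julien (2021). Stochastic Polyak step-size for SGD. \emph{AISTATS}.
\item W.-K. Mak, D. Morton and R. K. Wood (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24.
\item Y. Nesterov (2018). \emph{Lectures on Convex Optimization}. Springer.
\item L. Nguyen, J. Liu, K. Scheinberg and M. Tak\'a\v c (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}.
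\item M. Rudelson and R. Vershynin (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164.
\item J. Soloff, R. F. Barber and R. Willett (2024). Bagging provides assumption-free stability. \emph{JMLR} 25.
\item N. Srebro, K. Sridharan and A. Tewari (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
\item N. Srebro, K. Sridharan and A. Tewari (2011). On the universality of online mirror descent. \emph{NeurIPS}.
\item K. Sridharan (2012). Learning from an optimization viewpoint. PhD thesis, arXiv:1204.4145.
\item T. Xiao, K. Balasubramanian and S. Ghadimi (2022). Improved complexities for stochastic conditional gradient methods under interpolation-like conditions. \emph{Oper. Res. Lett.} 50.
\item A. Yurtsever, S. Sra and V. Cevher (2019). Conditional gradient methods via stochastic path-integrated differential estimator. \emph{ICML}.
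\end{list}}

\appendix
\section{Background lemmas}

\subsection{Proof of Lemma~\ref{lem:type}}
Discard zero vectors and scale so that $\sum_i\|g_i\|_\ast^2=n$. Let $k_i=\lceil\|g_i\|_\ast^2\rceil$, so that $\sum_ik_i\le2n$. Put $S_i=k_i^{-1/2}\sum_{j\le k_i}\epsilon_{ij}$, with independent signs. Then $\sum_iS_ig_i$ is a Rademacher sum of at most $2n$ vectors of the dual unit ball, so its expected width is at most $2nR_n$.

Since $\E S_i^2=1$ and $\E S_i^4\le3$, H\"older's inequality gives $\E|S_i|\ge1/2$. The $S_i$ are independent and symmetric. Jensen's inequality and the contraction principle (Ledoux and Talagrand, 1991, Chapter~4) therefore give
\[
\E\wid{\sum_iS_ig_i}\ge\E\wid{\sum_i\epsilon_i(\E|S_i|)g_i}\ge\frac12\,\E\wid{\sum_i\epsilon_ig_i}.
\]
Thus $\E\wid{\sum_i\epsilon_ig_i}\le4nR_n=\tau\sqrt n$, which is the first claim. The second follows from the first, the symmetrization inequality $\E\wid{\sum_i(Z_i-\E Z_i)}\le2\E\wid{\sum_i\epsilon_iZ_i}$, and Jensen's inequality. Finally, $D=\sup_{\|g\|_\ast\le1}\wid g\le\tau$. \qed

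\subsection{Proof of Lemma~\ref{lem:mirror}}
Run \eqref{smd} on the linear losses $\ip{\epsilon_tg_t}\cdot$, where $\|g_t\|_\ast\le1$, with a constant stepsize $\eta$. Summing the one-step inequality (D'Orazio et al., 2021, Lemma~1) gives
\[
\max_{x\in\X}\sum_{t=1}^n\ip{\epsilon_tg_t}{x_t-x}\le\frac{\mupsi\Omega_\psi}\eta+\frac{\eta n}{2\mupsi}.
\]
Since $\E\ip{\epsilon_tg_t}{x_t}=0$, the left side has expectation $\frac12\E\wid{\sum_t\epsilon_tg_t}$. The best $\eta$ makes the right side $\sqrt{2n\Omega_\psi}$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
The minimum of an average is at least the average of the minima, so $\sigma^2_{\X,q}\le\sigma_\X^2$.

Put $M_q=\E\wid{\sum_{i\le q}\zeta_i}$, which is nondecreasing in $q$ by Jensen's inequality. Dropping the offset gives $\omega_n\le2M_n/n$. By convexity and the optimality of $\xs$,
\[
f_{\xi_i}(\xs)-f_{\xi_i}(x)\le\ip{\nabla f_{\xi_i}(\xs)}{\xs-x}\le\ip{\zeta_i}{\xs-x}\qquad(x\in\X),
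\]
so $\bar\sigma_n^2\le M_n/n$. The law of large numbers in $L^1$ gives $M_n/n\to0$.

Finally, smoothness implies $\|\nabla f_\xi(\xs)\|_\ast^2\le2L(f_\xi(\xs)-\inf f_\xi)$. Lemma~\ref{lem:type} then gives $M_n\le2\tau\sqrt{2nL\sigma^2}$. \qed

\section{Proofs for Section~\ref{sec:method}}

Write $\Delta_t=\Delta(x_t)$, $G_t=G(x_t)$, $e_t=\wid{v_t-\nabla F(x_t)}$ and $\rho_s=\rho(x_s,x_{s-b_s})$ for $s\ge1$. Convexity gives $G_t\ge\Delta_t\ge0$. The choice of $y_t$ gives $\ip{\nabla F(x_t)}{y_t-y}\le e_t$ for all $y\in\X$. By smoothness,
\begin{equation}\label{descent}
\Delta_{t+1}\le\Delta_t-\alpha_tG_t+r_t .
\end{equation}
By \eqref{coco} and the optimality of $x_F$,
\begin{equation}\label{toopt}
\rho(x,x_F)^2\le2LB_F(x;x_F)\le2L\Delta(x)\qquad(x\in\X).
\end{equation}
For a power of two $T\le2^k$ and $W=\Delta_T+\sum_{t=T}^{2T-1}r_t$, summing \eqref{descent} gives
\begin{equation}\label{budget}
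\max_{T\le t\le2T}\Delta_t\le W,\qquad\sum_{t=T}^{2T-1}\alpha_tG_t\le W .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:var}}
For $u<s$ we can write $x_s=x_u+\lambda(y-x_u)$, with $y\in\X$ and
\[
\lambda=1-\prod_{t=u}^{s-1}(1-\alpha_t)\le(s-u)\alpha_u .
\]
Together with \eqref{descent}, this yields
\begin{equation}\label{two}
B_f(x_s;x_u)=\Delta_s-\Delta_u+\ip{\nabla F(x_u)}{x_u-x_s}\le\sum_{t=u}^{s-1}r_t+(s-u)\alpha_uG_u .
\end{equation}
We cannot simply take $u=s-b$, because \eqref{budget} controls $G_u$ only on average. Instead we compare both $x_s$ and $x_{s-b}$ with an earlier iterate.

The indices in the sum are $s=T+b,\,T+3b,\dots,2T-b$. For $s\ge T+3b$, let $J_s=\{s-2b,\dots,s-1\}$. These windows are disjoint and lie in $[T,2T)$. Choose $u\in\{s-2b,\dots,s-b-1\}$ minimizing $\alpha_uG_u$, so that $b\,\alpha_uG_u\le\sum_{t\in J_s}\alpha_tG_t$. The triangle inequality, \eqref{coco} and \eqref{two} give
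\[
\rho_s^2\le4L\big(B_f(x_s;x_u)+B_f(x_{s-b};x_u)\big)\le4L\sum_{t\in J_s}(2r_t+3\alpha_tG_t).
\]
By \eqref{budget}, these terms sum to at most $20LW$. For the remaining index $s=T+b$, \eqref{toopt} and \eqref{budget} give $\rho_s^2\le4L(\Delta_s+\Delta_T)\le8LW$. \qed

\subsection{Proof of Proposition~\ref{prop:inner}}
\emph{The estimation error.} For $s\ge1$, let $z_s=v_s-v_{s-b_s}-\nabla f(x_s)+\nabla f(x_{s-b_s})$. The batch at time $s$ is drawn after $x_s$ is determined, so Lemma~\ref{lem:type} gives $\E\wid{z_s}\le2\tau\,\E\rho_s/\sqrt{b_s}$.

Since $v_0=\nabla F(x_0)$, the error $v_t-\nabla F(x_t)$ is the sum of the $z_s$ over the positive integers $s$ in the chain $t,\,t-b_t,\dots$. These are exactly the $s\ge1$ with $s\le t<s+b_s$.

Fix $T=2^j$ with $0\le j\le k$. If $t\in[T,2T)$, then all such $s$ lie in $[T,2T)$, and each $s$ serves $b_s$ values of $t$. Hence
\[
\E\sum_{t=T}^{2T-1}e_t\le2\tau\,\E\sum_{s=T}^{2T-1}\sqrt{b_s}\,\rho_s .
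\]
For each of the $j$ powers of two $b<T$, there are $T/(2b)$ indices with $b_s=b$. By Cauchy--Schwarz and Lemma~\ref{lem:var}, they contribute at most $\sqrt{14TLW}$ to the last sum.

The remaining index is $s=T$, for which $b_s=T$ and $x_{s-b_s}=w$. Write $\bar\rho=\rho(x_F,w)$. By \eqref{toopt}, $\rho_T\le\sqrt{2LW}+\bar\rho$. Therefore
\begin{equation}\label{errs}
\E\sum_{t=T}^{2T-1}e_t\le2\tau\sqrt T\Big(4(j+1)\sqrt{L\,\E W}+\bar\rho\Big).
\end{equation}

\emph{The self-bounding inequality.} Put
\[
\delta_j=\E\Delta_T,\qquad E_j=\E\sum_{t=T}^{2T-1}r_t,\qquad A_j=\frac{(j+1)^2L\tau^2}T+\frac{\tau\bar\rho}{\sqrt T}.
\]
These are finite, because sampled gradient differences on $\X$ have dual norm at most $LD$. We have $\E W=\delta_j+E_j$, $D\le\tau$, and $\alpha_t\le3/T$ for $t\ge T$. So \eqref{errs} gives
\[
E_j\le24\sqrt{A_j(\delta_j+E_j)}+6A_j\le\tfrac19(\delta_j+E_j)+CA_j ,
\]
and hence $E_j\le\delta_j/8+CA_j$.

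\emph{The recursion.} We have
\[
\prod_{t=T}^{2T-1}(1-\alpha_t)=\frac{T+2}{4(2T+1)}\le\frac14 .
\]
Thus \eqref{descent} and $G_t\ge\Delta_t$ give $\delta_{j+1}\le\delta_j/4+E_j\le\frac38\delta_j+CA_j$. Since $\alpha_0=1$ and $e_0=0$, they also give $\delta_0=\Delta_1\le LD^2/2\le A_0$. As $A_j\le2A_{j+1}$ and $2\cdot\frac38<1$, induction shows $\delta_j\le CA_j$ for all $j\le k$.

Finally, take $T=2^k$. On $[T,2T)$ we have $\alpha_t\ge3/(4T)$, so \eqref{budget} gives
\[
\E\,\frac1T\sum_{t=T}^{2T-1}G_t\le\frac43(\delta_k+E_k)\le CA_k .
\]
This is the claim. \qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:tilt}}
Let $g_i=\nabla f_{\xi_i}(\xs)$, and let $\bar g$ be the mean of $g_1,\dots,g_{2q}$. The expression to be maximized equals $\ip{\bar g}{\xs-x}-B_f(x;\xs)$. Call its maximum $N$, and let $Y$ be a maximizer chosen as a function of $\bar g$. Then $Y$ is symmetric in the samples. Put
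\[
U=\E[Y\mid\xi_1,\dots,\xi_{q-1}],\qquad V=\E[Y\mid\xi_1,\dots,\xi_q],\qquad\delta^2=\E\|V-U\|^2 .
\]

\emph{Step 1: $\delta^2\le4\tau^2/q$.} Work conditionally on $\xi_1,\dots,\xi_{q-1}$. By symmetry there is one function $\phi$ with $\E[Y\mid\xi_i]-U=\phi(\xi_i)$ for each $i=q,\dots,2q$. Choose a function $Z$ with $\|Z(\xi)\|_\ast=\|\phi(\xi)\|$ and $\ip{Z(\xi)}{\phi(\xi)}=\|\phi(\xi)\|^2$. Since $\E[Y-U]=0$ and $Y,U\in\X$, Lemma~\ref{lem:type} gives
\[
(q+1)\E\|\phi\|^2=\E\Big\langle\sum_{i=q}^{2q}\big(Z(\xi_i)-\E Z\big),\,Y-U\Big\rangle\le2\tau\sqrt{(q+1)\E\|\phi\|^2}.
\]
Thus $\E\|\phi\|^2\le4\tau^2/(q+1)$. As $V-U=\phi(\xi_q)$, removing the conditioning proves the claim.

\emph{Step 2: shrinking toward $\xs$.} For $\theta\in[0,1]$, put $U_\theta=\xs+\theta(U-\xs)$, define $V_\theta$ likewise, and let
\[
\varphi(\theta)=\E\ip{g_q}{\xs-V_\theta}-\E B_f(U_\theta;\xs).
\]
Symmetry gives $\E\ip{\bar g}{\xs-Y}=\E\ip{g_q}{\xs-V}$. With Jensen's inequality, this shows $\E N\le\varphi(1)$.

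Fix a maximizer $\theta$ of the differentiable function $\varphi$ on $[0,1]$. Then $\theta\varphi'(\theta)\ge0$. The first term of $\varphi$ is linear in $\theta$, so
\begin{equation}\label{shrink}
\varphi(\theta)\ge\varphi(\theta)-\theta\varphi'(\theta)
=\E\big[\ip{\nabla f(U_\theta)-\nabla f(\xs)}{U_\theta-\xs}-B_f(U_\theta;\xs)\big]
=\E B_f(\xs;U_\theta).
\end{equation}

\emph{Step 3: bounding $\varphi(\theta)$.} We have
\[
\ip{g_q}{\xs-V_\theta}=\big[f_{\xi_q}(\xs)-f_{\xi_q}(V_\theta)\big]+B_{f_{\xi_q}}(V_\theta;\xs).
\]
The point $V_\theta\in\X$ is symmetric in $\xi_1,\dots,\xi_q$, so the bracket has expectation at most $\sigma^2_{\X,q}$. By smoothness,
\[
B_{f_{\xi_q}}(V_\theta;\xs)\le B_{f_{\xi_q}}(U_\theta;\xs)+\ip{\nabla f_{\xi_q}(U_\theta)-g_q}{V_\theta-U_\theta}+\tfrac L2\|V_\theta-U_\theta\|^2 .
\]
Here $U_\theta$ is independent of $\xi_q$. Take expectations, and apply Cauchy--Schwarz, \eqref{coco} and \eqref{shrink} to the middle term. This gives
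\[
\varphi(\theta)\le\sigma^2_{\X,q}+\sqrt{2L\varphi(\theta)}\,\delta+\tfrac L2\delta^2\le\sigma^2_{\X,q}+\tfrac12\varphi(\theta)+\tfrac32L\delta^2 .
\]
Hence $\E N\le\varphi(\theta)\le2\sigma^2_{\X,q}+3L\delta^2$, and Step~1 completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $K$ be the last completed round, so $\hat x_n=w_{K+1}$. Since $2n_k\le n_{k+1}\le4n_k$, we have
\[
4n_K\le n<4\sum_{k\le K+1}n_k\le32n_K .
\]
Put
\[
\beta_k=\E B_f(\xs;w_k),\qquad u_k=\frac{(k+1)^2L\tau^2}{2^k}+\frac n{n_k}\min\{\bar\sigma_n^2,\omega_n\}.
\]

\emph{One round.} Consider round $k\le K$, and let $\bar\zeta$ be the mean of the $\zeta_i$ over its initial batch of $2n_k$ samples. The tilted objective of the round is $F=f+\ip{\bar\zeta+z}\cdot$, where $z$ is the centered mean of the vectors $\nabla f_{\xi_i}(w_k)-\nabla f_{\xi_i}(\xs)$ over that batch. Lemma~\ref{lem:type} and \eqref{coco} give
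\[
\E\wid z\le2\tau\sqrt{L\beta_k/n_k}\le2\sqrt{u_k\beta_k}.
\]
For $p=1,2$, let $N_p=\max_{x\in\X}\{p\ip{\bar\zeta}{\xs-x}-(f(x)-f(\xs))\}$. Then $N_1\le N_2/2$ and $\E N_2\le n\omega_n/(2n_k)$. Combining this with Lemma~\ref{lem:tilt} gives $\E N_1\le12u_k$. Since $\Delta(\xs)\le N_1+\wid z$,
\begin{equation}\label{dstar}
\E\Delta(\xs)\le12u_k+2\sqrt{u_k\beta_k}\le13u_k+\beta_k .
\end{equation}
By \eqref{toopt} and \eqref{coco},
\[
\rho(x_F,w_k)\le\sqrt{2L\Delta(\xs)}+\sqrt{2LB_f(\xs;w_k)}.
\]
Apply Proposition~\ref{prop:inner} conditionally on $w_k$ and the initial batch. Using \eqref{dstar} and $L\tau^2/2^k\le u_k$, we obtain
\begin{equation}\label{gap}
\E\,G(w_{k+1})\le C\big(u_k+\sqrt{u_k\beta_k}\big).
\end{equation}

\emph{The Bregman gap.} For every $x\in\X$,
\[
B_f(\xs;x)=F(\xs)-F(x)+\ip{\nabla F(x)}{x-\xs}\le\Delta(\xs)+G(x).
\]
The first inequality in \eqref{dstar} and \eqref{gap} therefore give
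\[
\beta_{k+1}\le C\big(u_k+\sqrt{u_k\beta_k}\big)\le\beta_k/8+Cu_k .
\]
Also $\beta_0\le LD^2/2\le u_0$ and $u_k\le4u_{k+1}$. By induction $\beta_K\le Cu_K$, and then $\beta_{K+1}\le Cu_K$. Since $n<32n_K$ and $K+1\le\log_2n$,
\[
u_K\le C\big(LR_n^2\log^3n+\min\{\bar\sigma_n^2,\omega_n\}\big).
\]
This proves the second bound.

\emph{The function gap.} In round $K$, let $x=w_{K+1}$. From $F(x)-F(\xs)\le G(x)$ we get
\[
f(x)-f(\xs)\le G(x)+\wid z+\ip{\bar\zeta}{\xs-x}\le G(x)+\wid z+\tfrac12N_2+\tfrac12\big(f(x)-f(\xs)\big).
\]
Hence $\E[f(x)-f(\xs)]\le2\E G(x)+2\E\wid z+\E N_2\le Cu_K+16\omega_n$. This proves the first bound. The last sentence of the theorem follows from Lemma~\ref{lem:noise}. \qed

\section{Proofs for Section~\ref{sec:lower}}

We first find a large cube in a linear image of $\X$.

\begin{lemma}\label{lem:cube}
There are $1\le k\le n$, $\gamma>0$, $x_c\in\X$ and $u_1,\dots,u_k$ in the dual unit ball with two properties. The image of $\X$ under $x\mapsto(\ip{u_i}{x-x_c})_{i\le k}$ contains $[-\gamma,\gamma]^k$, and $\Gamma=\gamma\sqrt{k/n}$ satisfies
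\[
c_0R_n/\log(2n)\le\Gamma\le2R_n .
\]
\end{lemma}

\begin{proof}
Let $A\subset\R^n$ be bounded. A set $S$ of coordinates is \emph{$t$-shattered} if there are levels $h_i$ such that, for every $S'\subseteq S$, some $a\in A$ has $a_i\ge h_i+t$ on $S'$ and $a_i\le h_i$ on $S\setminus S'$. Let $v(t)$ be the largest size of such a set. Rudelson and Vershynin (2006, Theorem~1.2) show that the uniform $L^2$ entropy integral of $A$ is at most $C\int_0^\infty\sqrt{v(t)}\,dt$. With Dudley's inequality, this gives
\[
\E\sup_{a\in A}\sum_{i=1}^n\epsilon_ia_i\le C\sqrt n\int_0^\infty\sqrt{v(t)}\,dt .
\]
Take $g_1,\dots,g_n$ attaining $R_n$, and let $A=\{(\ip{g_i}x)_{i\le n}:x\in\X\}$. Put $t_k=\sup\{t>0:v(t)\ge k\}$, with $\sup\emptyset=0$. Then
\[
\sqrt n\,R_n\le C\sum_{k=1}^n(\sqrt k-\sqrt{k-1})\,t_k\le C\log(2n)\max_{k\le n}t_k\sqrt k .
\]
So some $k$ of the $g_i$, renamed $u_i$, are $2\gamma$-shattered with $\Gamma\ge c_0R_n/\log(2n)$.

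The projection of $A$ on these coordinates is compact and convex. By shattering, its support function dominates that of the cube $\prod_i[h_i,h_i+2\gamma]$, so it contains this cube. Let $x_c$ map to the center of the cube. Finally, $\wid{\sum_i\epsilon_iu_i}\ge2\gamma k$ for all signs. Lemma~\ref{lem:type} gives $2\gamma k\le\tau\sqrt k$, that is, $\Gamma\le2R_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Take the objects of Lemma~\ref{lem:cube} and write $t_i(x)=\ip{u_i}{x-x_c}$. In each construction we draw a parameter $\theta$ uniformly and bound the average risk from below. Some value of $\theta$ then has at least that risk.

\emph{Interpolation.} Let $\theta\in\{\pm1\}^k$. For each $i$, with probability $1/(2n)$ the loss is $\frac L2(t_i(x)-\gamma\theta_i)^2$. With the remaining probability it is zero. Some point of $\X$ makes all these losses vanish, so $\sigma^2=\sigma_\X^2=0$. Both gaps equal
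\[
\frac L{4n}\sum_{i=1}^k\big(t_i(x)-\gamma\theta_i\big)^2 .
\]
Index $i$ is absent from the sample with probability at least $1/2$. On that event $\hat x$ is independent of $\theta_i$, so the $i$th square has conditional mean at least $\gamma^2$. Both risks are therefore at least $L\Gamma^2/8$.

\emph{Part (a).} It suffices to find, in addition, a problem with $\sigma^2\le s$ and risk at least $c_0\sqrt{Ls}\,\Gamma^2/R_n$. If $s<2L\Gamma^2$, the preceding problem does this, because $\Gamma\le2R_n$. Otherwise put
\[
a=\max\{L\gamma,\sqrt{Ls/2}\},\qquad p=\frac{Ls}{2a^2},\qquad\lambda=\frac{pn}k,\qquad\kappa=\frac\Gamma{16R_n}=\frac{\gamma\sqrt k}{4\tau},\qquad\delta=\frac\kappa{\sqrt\lambda}.
\]
Then $p\le1$, $\lambda\ge1$ and $\delta\le\kappa\le1/8$. Define $h$ on $\R$ by $h(0)=0$ and $h'(t)=\min\{a,L\max\{t,0\}\}$. It is convex, nonnegative and $L$-smooth.

With probability $1-p$ the loss is zero. Otherwise draw $i$ uniformly, draw a sign $Y$ with mean $\delta\theta_i$, and take the loss
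\[
h\big(\gamma+a/L-Yt_i(x)\big).
\]
Then $\sigma^2\le f(x_c)\le pa(\gamma+a/L)\le2pa^2/L=s$.

Each loss is affine where $|t_i|\le\gamma$. By convexity,
\[
f(x)\ge f(x_c)-\frac{pa\delta}k\sum_i\theta_it_i(x),
\]
with equality at a point of $\X$ where $t_i=\gamma\theta_i$ for all $i$. Reveal the pairs $(i,Y)$ to the rule, and let $\hat\theta$ be the posterior mean of $\theta$. The average risk is at least
\begin{equation}\label{bayes}
pa\delta\Big(\gamma-\frac1k\,\E\wid{\sum_i\hat\theta_iu_i}\Big).
\end{equation}
Let $S_i$ be the sum of the signs observed with index $i$. Then $\hat\theta_i=\tanh(S_i\operatorname{artanh}\delta)$, so $|\hat\theta_i|\le\delta|S_i|$ by subadditivity of $\tanh$. Also $\E S_i^2\le\lambda+\lambda^2\delta^2\le2\lambda$, and hence $\E\hat\theta_i^2\le2\kappa^2$.

The law of $\hat\theta$ is invariant under sign changes of its coordinates, so Lemma~\ref{lem:type} gives
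\[
\E\wid{\sum_i\hat\theta_iu_i}\le\tau\kappa\sqrt{2k}\le\gamma k/2 .
\]
Thus \eqref{bayes} is at least $pa\delta\gamma/2=\frac\kappa2\sqrt{Ls/2}\;\Gamma$, as required.

\emph{Part (b).} Choose $u$ with $\|u\|_\ast=1$ and $\wid u=D$. Let $t(x)$ be the affine rescaling of $\ip ux$ that maps $\X$ onto $[-1,1]$. Let $\theta\in\{\pm1\}$, and let $\chi$ equal $2n$ with probability $1/(2n)$ and zero otherwise. With $m=\min\{2s,LD^2/4\}$, take
\[
f_\xi(x)=\tfrac m2\,t(x)^2-m\chi\theta\,t(x).
\]
These losses are convex and $L$-smooth, and $t(\xs)=\theta$. The point $\xs$ minimizes $f_\xi$ over $\X$ when $\chi\ne0$, and has excess $m/2$ when $\chi=0$. So $\sigma_\X^2\le s$.

We have $B_f(\xs;x)=\frac m2(t(x)-\theta)^2$. With probability at least $1/2$, all samples have $\chi=0$ and reveal nothing about $\theta$. The average risk is thus at least $m/4$. Taking the harder of this problem and the interpolating one proves (b).

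\emph{Part (c).} Take $f_\xi(x)=-M\chi\theta\,t(x)$ with $M>0$. Then $\sigma_\X^2=0$, and the function gap is $M(1-\theta t(x))$. By the same argument its average is at least $M/2$, and $M$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}
\emph{The geometry.} Let $h=151n$ and $\delta=1/(50\sqrt n)$. Let $\ell$ range over $\{1,\dots,2^h\}$, and let $I$ range over the dyadic intervals of this set, singletons included. If the vectors $e_I$ are orthonormal and $p_\ell=\sum_{I\ni\ell}e_I$, then $\ip{e_I}{p_\ell}=\mathbf 1[\ell\in I]$ and $\|p_\ell\|_2^2=h+1$.

By Johnson and Lindenstrauss (1984), any $N$ vectors can be mapped to dimension $C\varepsilon^{-2}\log N$ so that each inner product changes by at most $\varepsilon$ times the product of the two norms. Taking $\varepsilon=\delta/\sqrt{h+1}$, we obtain vectors $u_I,q_\ell$ in dimension at most $Cn^3$ with
\[
\big|\ip{u_I}{q_\ell}-\mathbf 1[\ell\in I]\big|\le\delta .
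\]
After an orthogonal projection we may assume that the $u_I$ span the space. Put $\X=\operatorname{conv}\{q_\ell\}$ and $\|x\|=\max_I|\ip{u_I}x|$.

The dual unit ball is the convex hull of the $\pm u_I$. By convexity, $R_n$ is attained at such vectors, so for some intervals $I_1,\dots,I_n$,
\[
nR_n\le2\,\E\max_\ell\Big|\sum_i\epsilon_i\mathbf 1[\ell\in I_i]\Big|+2n\delta .
\]
The indicator of an interval is a difference of two threshold indicators. After sorting the thresholds, each of the two resulting maxima is at most the maximal absolute partial sum of $n$ signs. By Doob's inequality this has mean at most $2\sqrt n$. Hence $R_n\le9/\sqrt n$.

\emph{The iterates stay close to $x_1$.} Let $f_\ell(x)=\frac12\ip{u_{\{\ell\}}}{x-q_\ell}^2$. This loss is convex and $1$-smooth, and it vanishes at $q_\ell$. Testing against $q_\ell$ shows $\|u_{\{\ell\}}\|_\ast\ge(1-\delta)/(1+\delta)$. The mSPS stepsize equals $\mupsi/(2c\|u_{\{\ell\}}\|_\ast^2)$, so every allowed stepsize is at most $2\mupsi$. Also $\wid{\nabla f_\ell(x)}\le(1+2\delta)^2$ for $x\in\X$.

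The iterates lie in the relative interior, so $\eta_j\nabla f_\ell(x_j)+\nabla\psi(x_{j+1})-\nabla\psi(x_j)$ is orthogonal to $\X-\X$. For $t\le n+1$, it follows that
\[
B_\psi(x_t;x_1)\le\ip{\nabla\psi(x_t)-\nabla\psi(x_1)}{x_t-x_1}=\sum_{j<t}\eta_j\ip{\nabla f_\ell(x_j)}{x_1-x_t}\le3n\mupsi .
\]
Thus the nonnegative, $1$-strongly convex function $\phi=B_\psi(\cdot\,;x_1)/\mupsi$ is at most $3n$ on the convex hull of the iterates, for every $\ell$.

\emph{Some solution is far from $x_1$.} Suppose that for every $\ell$ this convex hull contains a point $x^\ell$ with $f_\ell(x^\ell)\le1/50$. In any representation of $x^\ell$ as a convex combination of the $q_j$, the weight of $q_\ell$ is then at least $1-\frac15-2\delta\ge\frac34$.

Let $x^I$ be the average of the $x^\ell$ over $\ell\in I$, and let $I',I''$ be the two halves of $I$. Then $x^{I'}$ puts weight at least $\frac34$ on $I'$, and $x^{I''}$ puts weight at most $\frac14$ on it. So $\|x^{I'}-x^{I''}\|\ge\frac12-2\delta\ge\frac25$, and strong convexity gives
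\[
\tfrac12\phi(x^{I'})+\tfrac12\phi(x^{I''})\ge\phi(x^I)+\tfrac18\big(\tfrac25\big)^2=\phi(x^I)+\tfrac1{50}.
\]
Summing over the $h$ levels shows that the average of the $\phi(x^\ell)$ is at least $h/50>3n$. This is a contradiction, so some $f_\ell$ has the stated property. \qed

\end{document}
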